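# Which implicit biases can a small rotation give Adam?

Claude

*Autonomous unpublished manuscript*

## Abstract

Adam rescales each gradient coordinate separately, so the predictor it learns depends on the basis in which the data are written. Recent work showed that a small rotation can turn its nonlinear decision boundary into a linear one, and proposed rotation-equivariant training as a remedy. We show that a small rotation can give Adam the implicit bias of *any* stable gradient-based algorithm. We study randomly initialized two-layer ReLU networks trained with the correlation loss, on data that include low-variance coordinates and some rare one-hot examples. For every such algorithm we construct a rotation of $\mathbb R^d$, by an angle of the optimal order $d^{-1/2}$, under which unmodified Adam executes the algorithm with polynomial overhead. The rotation depends neither on the initialization nor on the distribution of the informative features and their labels. In particular, one rotation makes Adam nearly Bayes-optimal on all problems with a given Lipschitz constant and number of informative features. We also show that this sensitivity has no general efficient remedy. Under a worst-case lattice assumption, Adam solves in polynomial time a family of problems on which no polynomial-time equivariant learner can guarantee error $0.49$.

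## 1 Introduction

The choice of optimizer affects which predictor a neural network learns. Vasudeva et al. [22] exhibit a Gaussian mixture on which gradient descent (GD) trains a two-layer ReLU network to a linear classifier, while Adam finds a nonlinear classifier closer to the Bayes rule.

DePavia, Charisopoulos and Willett [5] show that this advantage depends on the coordinate system. For each small rotation of the plane, they give a mixture on which Adam without momentum becomes linear after the rotation. They then ask whether a favorable coordinate system can be found algorithmically. Their candidate is the eigenbasis of the expected gradient outer product (EGOP) [4]. They prove that it makes training equivariant to rotations, and observe experimentally that it restores a nonlinear boundary.

These results leave the extent of the phenomenon open. Rotations might move Adam among a few related behaviors, and a good equivariant method might retain the best of them. This leads to the following question:

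> *Which learning rules can Adam be made to follow by a small rotation of the data, and can an equivariant method match them?*

We answer both parts for the network and loss analyzed in [5, 22]. Once the data contain enough rare examples and low-variance coordinates, every stable algorithm that accesses the data through gradients of the loss is realized by some small rotation. The rotation acts as a program and each hidden neuron executes it. Thus, on such data, no preference for rich, simple or even accurate predictors holds throughout a small neighborhood of the standard basis. It also follows that equivariance can have a superpolynomial computational cost.

**Organization.** Section 2 summarizes the results and Section 3 discusses earlier work. Section 4 states the simulation theorem, its consequences for decision boundaries, and two limits on improving it. Section 5 treats equivariant methods. Appendix A collects the properties of Adam that we use, and Appendix B contains the remaining proofs.

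### 1.1 Notation and background

We write $\|\cdot\|$ for the Euclidean and operator norms, $e_j$ for standard basis vectors, and $[x]_+=\max(x,0)$. For a distribution $\mathcal D$ of pairs $(x,y)$ and $U\in SO(d)$, let $\mathcal D^{(U)}$ be the law of $(Ux,y)$. We measure the size of a rotation by $\|U-I\|$, which is within a constant factor of its largest angle.

Adam [10] is used with bias correction, a constant step size $\eta>0$ and a stability constant $\epsilon\ge0$; see Appendix A. Its momentum parameters are fixed throughout. They satisfy either $0\le\beta_1<\sqrt{\beta_2}<1$, which includes the usual defaults, or $\beta_1=\beta_2=0$, which gives SignGD.

## 2 Overview of main results

As in [5, 22], the model and loss are

$$
f(W;x)=\sum_{i=1}^m a_i[\langle w_i,x\rangle]_+,\qquad \mathcal L(W)=-\mathbb E[y f(W;x)]. \tag{1}
$$

The outer weights $a_i$ are independent uniform signs and remain fixed. The entries of $W_0$ are independent $\mathcal N(0,\sigma^2)$ variables. The derivative of the ReLU at zero is taken to be one.

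Most examples have the form $x=(z,\xi)$. The features $z\in\mathbb R^k$ are bounded and have an arbitrary joint law with the label, while $\xi$ has small second moment in every direction. The remaining examples are one-hot vectors that we call *markers*, which can be thought of as rare tokens. Their total probability may be arbitrarily small. When $\xi=0$, $\epsilon=0$ and the data are not rotated, the markers have no effect on the function of $z$ that Adam learns.

**Theorem 2.1 (Informal; see Theorem 4.3).** *Let $\mathcal A$ be an algorithm that adaptively queries gradients of the loss, performs any computation, and returns a two-layer ReLU network on $z$. There is a rotation $U$ with $\|U-I\|=O(d^{-1/2})$ such that, for every law of $(z,y)$ on which $\mathcal A$ is stable, Adam on the rotated data approximately learns the network returned by $\mathcal A$. The required dimension, width, number of markers and number of steps are polynomial in the size of $\mathcal A$, the inverse accuracy and the inverse marker probabilities.*

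Taking $\mathcal A$ to be constant, Adam can be made to learn any prescribed decision boundary, whatever the labels. Taking $\mathcal A$ to be a local averaging rule gives a single rotation under which Adam is nearly Bayes-optimal on a whole nonparametric class (Corollary 4.5).

Our second result concerns attempts to remove the dependence on the basis.

**Theorem 2.2 (Informal; see Theorem 5.1).** *There is a family of problems on which Adam reaches vanishing test error in polynomial time. Under a worst-case lattice assumption:*

1. *no polynomial-time equivariant learner achieves error $0.49$ on all of them;*
2. *after each problem is rotated by a suitable $U$ with $\|U-I\|\le d^{-1/3}$, no polynomial-time learner of any kind does so.*

*For equivariant methods that use inexact gradients of (1), an exponential lower bound holds unconditionally.*

The second item rules out any efficient reparameterization that always recovers the accuracy Adam had before a small rotation.

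## 3 Related works

**Implicit bias of Adam.** Under suitable conditions, Adam maximizes an $\ell_\infty$ margin for linear models [26] and approaches stationary points of the corresponding problem for smooth homogeneous networks [8]. These results describe Adam in a given basis. Wilson et al. [24] use example-specific features to make adaptive methods generalize poorly in a linear model. Our markers resemble those features, but serve as memory.

**Sensitivity to rotations.** The closest work is [5], whose proof shows that a rotation can fix the sign pattern of every gradient. We build on that mechanism by letting the sign patterns depend on a changing internal state. Rotations also affect Adam's speed [14, 25] and its bias in matrix factorization [19]. Treny Ortega [21] studies how spreading a feature over many coordinates increases its influence under AdamW, an amplification that we also use. These works identify particular changes in behavior, whereas we realize arbitrary algorithms.

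**Universality of training.** Abbe and Sandon [3], Abbe et al. [2] and Welper [23] simulate algorithms by gradient descent on networks whose architecture and initialization are designed for the purpose. The idea of storing a computation in trainable weights comes from this literature. Goel et al. [7] treat constant-size algorithms using recurrent convolutional networks and random restarts. Here the architecture, initialization and optimizer are standard, and only the basis depends on the algorithm. Our use of separated scales to obtain one-way computation from symmetric interactions follows an idea from the theory of Hopfield networks [16].

**The cost of equivariance.** Ng [15] observed that an equivariant learner which solves one problem must solve its whole orbit. This argument yields sample lower bounds [13] and computational lower bounds [1, 18], and we use it in Section 5. Our contribution there is the upper bound: Adam on a fully connected network solves a rotated copy of every hard instance.

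## 4 Learning rules under data rotation

### 4.1 Problem setup

**Data distribution.** Fix $2N$ markers $(e_{k+j},y_j)$, of which $N$ have each label. Their probabilities are $q_j\ge q_0>0$, with total $q=\sum_jq_j\le1/2$.

**Assumption 4.1.** With probability $q_j$, a sample from $\mathcal D$ is the $j$th marker. With probability $1-q$, it is a *bulk* example $((z,\xi),y)\in\mathbb R^k\times\mathbb R^{d-k}\times\{\pm1\}$. The bulk distribution satisfies $\|z\|\le1$ and

$$
\mathbb E\langle v,\xi\rangle^2\le\zeta^2\quad\text{for every unit vector }v.
$$

No independence is assumed, and $\|\xi\|$ may be of order $\zeta\sqrt d$. For $u\in\mathbb R^k$, define the bulk expectation

$$
G(u)=\mathbb E\big[yz\,\mathbf 1\{\langle u,z\rangle\ge0\}\big].
$$

For a network on $z$, the gradient of (1) with respect to a neuron $(a,u)$ is $-aG(u)$. Hence $G$ contains everything available to a first-order method.

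**Algorithms.** We model an algorithm as a circuit with access to $G$.

**Definition 4.2.** A *program of size $s$* has at most $s$ bits $b_1,b_2,\ldots$, each of one of two kinds.

- A *NOR gate* equals one exactly when all its inputs are zero. Its inputs are earlier bits. A gate without inputs is the constant one.
- A *query* $b_j$ has a unit vector $v$, a threshold $\theta\in[-1,1]$ and a point $u=\sum_{i<j}b_iu_{j,i}$. It asks whether $\langle v,G(u)\rangle>\theta$.

The outputs are $u_{a,l}=\sum_i b_iu_{a,l,i}$ for $a\in\{\pm1\}$ and $1\le l\le K\le s$. They define the network $\sum_{a,l}a[\langle u_{a,l},z\rangle]_+$. All coefficient vectors $u_{j,i}$ and $u_{a,l,i}$ are fixed and have norm at most one.

A run is *valid* if all NOR gates are evaluated correctly and each query is answered correctly whenever

$$
|\langle v,G(u)\rangle-\theta|>\frac1s+\mathbb E\big[|\langle v,z\rangle|\,\mathbf 1\{|\langle u,z\rangle|\le1/s\}\big]. \tag{2}
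$$

For $\Delta\in[0,1]$, the program *computes* $g^*(z)=\sum_{a,l}a[\langle u^*_{a,l},z\rangle]_+$ *within $\Delta$* if $\|u_{a,l}-u^*_{a,l}\|\le\Delta$ for all $a,l$ in every valid run.

The last requirement is what we mean by stability. The network $g^*$ may depend on the distribution. Gradients can be read by querying a grid of thresholds, so a finite-precision first-order method with a fixed random seed gives a program of size polynomial in its running time and inverse gradient tolerance.

### 4.2 Rotations can implement any program

**Theorem 4.3.** *There is a constant $C=C(\beta_1,\beta_2)$ such that, for each integer $s\ge2$, some $N\le s^C$ has the following property. Fix $k\le s$, the marker probabilities, and a program of size $s$. Put $P=(s/q_0)^C$. For every $d$ and $\delta$ with $P/\sqrt d\le\delta\le1$, there is a rotation $U\in SO(d)$ with $\|U-I\|\le\delta$ for which the following holds.*

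*Let $\zeta=\delta/P$, $m\ge P$, $0<\sigma\le s\eta$ and $0\le\epsilon\le\zeta^2/d$. Train (1) with Adam on $\mathcal D^{(U)}$, allowing an arbitrary error of norm at most $\zeta$ in each neuron's gradient at each step. There is a constant $\kappa>0$ such that, with probability at least $1-e^{-m/P}$ over $(a,W_0)$,*

$$
\mathbb E_\xi\sup_{\|z\|\le1}\left|\frac{f(W_t;U(z,\xi))}{\kappa t}-g^*(z)\right|\le2K\Delta+\frac1s\qquad\text{for all }t\ge P. \tag{3}
$$

*This holds simultaneously for all $\mathcal D$ satisfying Assumption 4.1 and all $g^*$ that the program computes within $\Delta$ on the bulk of $\mathcal D$.*

The rotation depends only on the program, the marker probabilities, $d$, $\delta$ and $(\beta_1,\beta_2)$. For fixed $\delta$, the permitted noise level $\zeta$ is independent of $d$. A program of size $s$ also has every larger size, so the term $1/s$ can be made arbitrarily small.

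The allowance for gradient errors covers two common variants over polynomial time horizons. Fresh mini-batches of polynomial size satisfy it with high probability when $\mathbb E\|x\|^2$ is polynomially bounded, by Chebyshev's inequality. For the logistic loss $2\log(1+e^{-yf})$, the weight of each example differs from one by at most $|f|/2$. Cauchy–Schwarz then bounds the gradient error by $\sum_i\|w_i\|$, which stays below $\zeta$ if $\eta$ is a sufficiently small inverse polynomial.

The construction uses three observations.

1. A small rotation can copy a linear functional of the gradient faintly into many coordinates. Adam normalizes each copy, so together they act as a strong threshold gate.
2. A marker contributes to a neuron's gradient exactly when the neuron is active on it. Each marker therefore gives every neuron one bit of memory.
3. A neuron can query $G(u)$ by moving its weights on $z$ to the direction $u$.

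Each neuron clears its memory and runs the program. It then uses a few bits retained from its random initialization to select one output vector.

To state this precisely, let $\Lambda=s^{C_1}$ for a sufficiently large $C_1=C_1(\beta_1,\beta_2)$, and take $C=30C_1$. **In the proof of Theorem 4.3, $O(\cdot)$ hides factors $(s\log\Lambda)^c$, where $c$ depends only on $\beta_1,\beta_2$.** Thus $O(1/\Lambda)$ is smaller than any required fixed power of $1/s$ once $C_1$ is large.

Let $r=k+2N$. Let $K'$ be the least power of two with $K'\ge\max(K,2)$, and pad the outputs with zero vectors. For a neuron with initial weight $w_0$, put

$$
Y=\frac{\|(U^\top w_0)_{1:r}\|}{\sigma\sqrt r}+\frac{\|w_0\|}{\sigma\sqrt d}.
$$

**Lemma 4.4.** *In the setting of Theorem 4.3, there are a rotation $U$ with $\|U-I\|\le\delta$ and a constant $\Gamma>0$ such that every neuron $(a,w_t)$ satisfies*

$$
\frac{1-q}{\eta\Gamma}\langle w_t,U(z,\xi)\rangle=\langle X_t,z\rangle+\Xi_t(\xi),
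$$

*with the following properties.*

1. *$\|X_t\|=O(t+Y/\Lambda^2)$ and $(\mathbb E\,\Xi_t^2)^{1/2}=O((t+Y)/\Lambda^2)$.*
2. *The pair $(a,w_0)$ determines an event $\mathcal E$ of probability at least $1-2/\Lambda$, and an index $l\in\{1,\ldots,K'\}$ that is uniform given $a$. If $\mathcal E$ holds and $Y\le\Lambda$, then some valid run satisfies $\|X_t/t-u_{a,l}\|=O(1/\Lambda)$ for all $t\ge\Lambda^5$.*

The lemma is proved in Appendix B.1.

*Proof of Theorem 4.3.* By Hoeffding's inequality and Gaussian norm concentration, the following hold with probability at least $1-e^{-m/P}$:

- each pair $(a,l)$ is carried by a fraction $1/(2K')\pm1/\Lambda$ of the neurons;
- $\mathcal E$ fails for a fraction at most $3/\Lambda$;
- the average of $Y$ is at most $4$.

These events do not involve the bulk distribution. On them, part 2 of the lemma applies to all but a fraction $7/\Lambda$ of the neurons. With $\kappa=\eta\Gamma m/(2K'(1-q))$,

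$$
\frac{f(W_t;U(z,\xi))}{\kappa t}=\frac{2K'}m\sum_{i=1}^m a_i\left[\frac{\langle X_{i,t},z\rangle+\Xi_{i,t}(\xi)}t\right]_+.
$$

By part 1, discarding the terms $\Xi_{i,t}$ and the exceptional neurons costs $O(1/\Lambda)$ in (3). For each remaining neuron, replace $X_{i,t}/t$ by $u^*_{a,l}$, or by zero if $l>K$. The total cost is $2K\Delta+O(1/\Lambda)$. The resulting function is within $O(1/\Lambda)$ of $g^*$. ∎

### 4.3 Consequences and limits

Let $\mathcal Z=\{z:\|z\|\le1,\ z_k=1/2\}$. The constant last feature plays the role of a bias.

**Corollary 4.5.** *Fix $k\ge2$, $M>0$ and $\nu\in(0,1)$. For each item below there is a program whose rotation, in the setting of Theorem 4.3, gives the stated conclusion for all $t\ge P$.*

1. *Given a continuous $\varphi:\mathcal Z\to\mathbb R$, a positive multiple $\tilde f$ of the learned network satisfies $\mathbb E_\xi\sup_{z\in\mathcal Z}|\tilde f(U(z,\xi))-\varphi(z)|\le\nu$, for every bulk distribution.*
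2. *The bulk test error is at most $\mathrm{err}^*+\nu$, where $\mathrm{err}^*$ is the Bayes error. This holds for every bulk distribution in which $z\in\mathcal Z$, the function $\mathbb E[y\mid z]$ is $M$-Lipschitz, and $\xi$ is independent of $y$ given $z$.*
3. *For the same class of distributions, the bulk test error is at least $1-\mathrm{err}^*-\nu$.*

In fixed dimension $k$, item 2 gives a favorable coordinate system that is chosen before any bulk example is seen. The size of this program is not claimed to be polynomial in $k$.

The markers cannot simply be removed from Theorem 4.3, and the exponent $1/2$ in its angle cannot be increased.

**Proposition 4.6.** *Suppose gradients are exact.*

1. *If $\mathcal D$ is invariant under $(x,y)\mapsto(-x,-y)$ and $\mathbb E\|x\|<\infty$, then for every $U$ there is a vector $v$ such that, almost surely, $w_{i,t}/t\to a_iv$ for all $i$. In particular, the limiting predictor is a monotone function of one linear feature.*
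2. *Let $k=1$, $\xi=0$, $\epsilon\le1$, and let $z=y$ be a uniform sign. There is $c=c(\beta_1,\beta_2)>0$ such that, for any markers and any $U$ with $\|U-I\|\le c/\sqrt d$, we have $zf(W_t;U(z,0))\ge0$ for all large $t$. Hence $g^*(z)=-z$ cannot be obtained.*

## 5 The cost of equivariance

A learner is *equivariant* if rotating its sample by $U$ changes the law of its output $\varphi$ to that of $\varphi\circ U^\top$. Its test error then has the same law on $\mathcal D$ and $\mathcal D^{(U)}$. With Gaussian initialization, examples include GD, Shampoo and Muon [5, 19]. EGOP-reparameterized methods are also equivariant under the eigenvector convention of [5].

We also consider *first-order methods*, which access the data only through an oracle returning $\mathbb E[yx\mathbf 1\{\langle w,x\rangle\ge0\}]$ up to an error of norm $\zeta$. They may output any classifier. Such a method is equivariant if replacing its oracle $\mathcal O$ by $w\mapsto U\mathcal O(U^\top w)$ transforms its output in the same way.

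We use the following theorem of Klivans and Sherstov [11]. A polynomial-time PAC learner for intersections of polynomially many halfspaces on the Boolean cube, with polynomially bounded integer weights, gives polynomial-time quantum algorithms for the lattice problems $\tilde O(n^{1.5})$-SVP and $\tilde O(n^{1.5})$-SIVP. The learner may output any efficiently evaluable hypothesis. By *the lattice assumption* we mean that at least one of these problems has no such algorithm.

**Theorem 5.1.** *For each $k\ge2$ there are $d=\mathrm{poly}(k)$, $\zeta=1/\mathrm{poly}(k)$ and a family $\mathcal F_k$ of labeled distributions on the unit ball of $\mathbb R^d$. Each $\mathcal D\in\mathcal F_k$ has a rotated copy $\mathcal D'=\mathcal D^{(U_{\mathcal D})}$, with $\|U_{\mathcal D}-I\|\le d^{-1/3}$, such that the following hold.*

1. *With polynomial width and number of steps, Adam has test error at most $1/k$ on every $\mathcal D'$, with probability at least $0.9$. It may use polynomially many samples, or gradients with arbitrary errors of norm $\zeta$.*
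2. *Under the lattice assumption, no polynomial-time learner has error at most $0.49$ with probability $2/3$ for all $k$ and all $\mathcal D\in\mathcal F_k$. No polynomial-time equivariant learner does so on all the distributions $\mathcal D'$.*
3. *For every equivariant first-order method making $Q$ queries, there are a distribution $\mathcal D'$ and a $\zeta$-accurate oracle on which its expected error is at least*

$$
\frac12-\frac1k-2^{-k/2}-\frac{2^{1-k}Q}{\zeta^2}.
$$

Selecting a reparameterization from samples in polynomial time and then running Adam is itself a polynomial-time learner. Item 2 therefore covers every such procedure, whether or not it is equivariant.

In this theorem $U_{\mathcal D}$ depends on the target classifier. The position of the data relative to the axes carries information about the target, which Adam uses and an equivariant method must discard. The result is a worst-case statement and is consistent with the success of EGOP on the mixture studied in [5].

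## 6 Conclusions and future work

On data with rare examples and low-variance coordinates, rotations of size $O(d^{-1/2})$ can make Adam follow any stable gradient-based learning rule. A description of Adam's implicit bias that is robust to small rotations must therefore exclude such data or restrict the rotations. Equivariance removes this sensitivity, but can also remove a superpolynomial computational advantage.

Our rotations are designed, our polynomials are large, and the markers are noiseless. It remains open which parts of the phenomenon occur for learned embeddings. For the logistic loss we control only the period in which the network output is small, because the markers stop supplying gradients once they are fitted. The range of its long-time biases under rotation is also open.

## Appendix A: Review of Adam

For a real sequence $g=(g_0,g_1,\ldots)$, define

$$
M_t(g)=\frac{\sum_{i=0}^t\beta_1^ig_{t-i}}{\sum_{i=0}^t\beta_1^i},\qquad
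\|g\|_t^2=\frac{\sum_{i=0}^t\beta_2^ig_{t-i}^2}{\sum_{i=0}^t\beta_2^i},\qquad
\alpha_t^\epsilon(g)=\frac{M_t(g)}{\sqrt{\|g\|_t^2+\epsilon}},
$$

with $0^0=1$ and $0/0=0$. At step $t$, Adam adds $\eta\alpha_t^\epsilon(g)$ to a parameter whose negative partial derivatives form the sequence $g$. Write $\alpha_t=\alpha_t^0$. This function is odd and invariant under positive scaling.

Let $C_0=[(1-\beta_2)(1-\beta_1^2/\beta_2)]^{-1/2}$, with $C_0=1$ for SignGD.

**Lemma A.1.** *For real sequences $g$ and $g'$:*

1. *$|M_t(g)|\le C_0\|g\|_t$, and hence $|\alpha_t^\epsilon(g)|\le C_0$.*
2. *If $\|g\|_t>0$, then $|\alpha_t^\epsilon(g')-\alpha_t(g)|\le C_0(2\|g'-g\|_t+\sqrt\epsilon)/\|g\|_t$.*
3. *If $g_\tau=g'_\tau$ for $t-L<\tau\le t$, then $\|g'-g\|_t\le\beta_2^{L/2}\max_{\tau\le t}|g'_\tau-g_\tau|$.*
4. *If $0<\gamma\le g_\tau\le\gamma'$ for all $\tau\le t$, then $\alpha_t(g)\ge\gamma/\gamma'$.*

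*Proof.* The weight of $g_{t-i}$ is at most $\beta_1^i$ in $M_t$ and at least $(1-\beta_2)\beta_2^i$ in $\|\cdot\|_t^2$. Cauchy–Schwarz gives item 1. For item 2, put $D=\sqrt{\|g'\|_t^2+\epsilon}$. Then

$$
\|g\|_t\big(\alpha_t^\epsilon(g')-\alpha_t(g)\big)=M_t(g'-g)+\alpha_t^\epsilon(g')(\|g\|_t-D),
$$

and $|D-\|g\|_t|\le\|g'-g\|_t+\sqrt\epsilon$. For item 3, the terms with $i\ge L$ have total weight at most $\beta_2^L$. Item 4 holds because $M_t(g)\ge\gamma$ and $\|g\|_t\le\gamma'$. ∎

## Appendix B: Proofs

### B.1 Proof of Lemma 4.4

We first reduce Adam on rotated data to a system in $\mathbb R^r$ driven by a list of vectors that we call *rows*. We then put the program in a timed form, choose the rows, and follow one neuron.

#### B.1.1 From rows to a rotation

Let $\mathcal H$ be a list of $J=O(1)$ vectors in $\mathbb R^r$, each of norm $O(\Lambda^{10})$. In particular, $\sum_{h\in\mathcal H}\|h\|^2\le\Lambda^{22}$. Define

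$$
S=\operatorname{diag}\Big(\frac{I_k}{1-q},\frac{y_1}{q_1},\ldots,\frac{y_{2N}}{q_{2N}}\Big),\quad
R=\Big\lfloor\frac{d-r}J\Big\rfloor,\quad
\lambda=\frac{\delta q_0}{2\Lambda^{11}\sqrt R},\quad \Gamma=R\lambda.
$$

Then $\|S\|\le1/q_0$ and $\|S^{-1}\|\le1$. Since $\delta\sqrt d\ge P$ and $Pq_0\ge\Lambda^{30}$, we have $R\ge d/(2J)$ and

$$
\Gamma\ge\Lambda^2,\qquad \frac{\zeta}{\lambda\sqrt R}\le2\Lambda^{-19},\qquad \frac{\zeta\sqrt d}{\Gamma}=O(\Lambda^{-19}). \tag{4}
$$

Let $B\in\mathbb R^{(d-r)\times r}$ contain $R$ copies of $\lambda(Sh)^\top$ for each $h\in\mathcal H$, followed by zero rows. Then $\|B\|\le\delta/2$. Set

$$
U=\begin{pmatrix}(I-B^\top B)^{1/2}&-B^\top\\ B&(I-BB^\top)^{1/2}\end{pmatrix}.
$$

The singular value decomposition of $B$ shows that $U\in SO(d)$ and $\|U-I\|\le\|B\|+\|B\|^2\le\delta$.

Fix a neuron $(a,w_t)$ and write $\bar w_t=U^\top w_t$. Define

$$
\pi_t=\frac{a}{\eta\Gamma}S^{-1}(\bar w_t)_{1:r},\qquad X_t=a(\pi_t)_{1:k},\qquad
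\Xi_t(\xi)=\frac{1-q}{\eta\Gamma}\langle(\bar w_t)_{k+1:d},\xi\rangle.
$$

This is the decomposition in Lemma 4.4. Using $\|w_t\|\le\|w_0\|+C_0\eta t\sqrt d$, $\sigma\le s\eta$ and (4), we obtain

$$
\|\pi_0\|=O(Y/\Lambda^2),\qquad (\mathbb E\,\Xi_t^2)^{1/2}=O((t+Y)/\Lambda^2). \tag{5}
$$

For the rest of this proof, $\pi_{t,j}$ and $e_j$ refer to the coordinate of marker $j$. Say that this marker is *on* at time $t$ if

$$
b_{t,j}:=\mathbf 1\{(\bar w_t)_{k+j}\ge0\}=\mathbf 1\{ay_j\pi_{t,j}\ge0\}
$$

equals one. Define the bulk expectation $\hat G_t=\mathbb E[yz\mathbf 1\{\langle\bar w_t,(z,\xi)\rangle\ge0\}]$. The *signal* of a row $h$ is the sequence

$$
g_{h,t}=\langle h,(\hat G_t,b_t)\rangle.
$$

**Lemma B.1.** *There are numbers $|\bar\alpha_{h,t}|\le C_0$ such that*

$$
\pi_{t+1}-\pi_t=\sum_{h\in\mathcal H}\bar\alpha_{h,t}\,h+O(1/\Lambda), \tag{6}
$$

*and $\bar\alpha_{h,t}=\alpha_t(g_h)$ whenever $|g_{h,t}|\ge\Lambda^{-2}/(2s)$.*

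*Proof.* The negative gradient used to update $aw_t$ is

$$
U\big(S^{-1}(\hat G_t,b_t),0\big)+E_t,\qquad \|E_t\|\le2\zeta.
$$

Here $E_t$ contains the permitted error and the contribution of $\xi$. The latter has norm at most $\sup_{\|v\|=1}\mathbb E|\langle v,\xi\rangle|\le\zeta$.

A coordinate $i$ assigned to row $h$ therefore receives the sequence $\lambda g_h+E_{\cdot,i}$. By Cauchy–Schwarz, the average of $\|E_{\cdot,i}\|_t$ over the $R$ such coordinates is at most $2\zeta/\sqrt R$. Also $\sqrt\epsilon\le\zeta/\sqrt R$. By Lemma A.1(2) and (4), the average $\bar\alpha_{h,t}$ of their Adam ratios satisfies

$$
|\bar\alpha_{h,t}-\alpha_t(g_h)|\le O(\Lambda^{-19})/\|g_h\|_t.
$$

Now $(\bar w_t)_{1:r}=(I-B^\top B)^{1/2}(w_t)_{1:r}+B^\top(w_t)_{r+1:d}$. The first term changes $\pi_t$ by at most $C_0\sqrt r/\Gamma$ per step. The second changes it by $\sum_h\bar\alpha_{h,t}h$.

Finally, $\|g_h\|_t\ge\sqrt{1-\beta_2}\,|g_{h,t}|$. For the rows in the statement, replacing $\bar\alpha_{h,t}$ by $\alpha_t(g_h)$ thus costs $O(\Lambda^{10-19+2})$. ∎

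Every ratio that we evaluate below has a signal of the required size. In all other cases we use only $|\bar\alpha_{h,t}|\le C_0$.

#### B.1.2 From a program to a schedule

For each $c\in\{\pm1\}$ we rewrite the program as a list of $n$ bits, called schedule $c$. Its first $\log_2K'$ bits are free *address bits* encoding an index $l$. All other bits are NOR gates or queries, and we call both kinds *gates*. Every gate has index at least two.

Each bit $j$ carries a vector $p_j\in\mathbb R^k$ of norm $O(1)$, which is zero for address bits and queries. For an assignment of the bits, put

$$
\bar X(\tau)=\sum_jb_jp_j[\tau-j]_+.
$$

We arrange the following properties, for every assignment that respects the NOR gates.

- **(S1)** If $j$ is a query, then $j-1$ and $j+1$ are NOR gates without inputs, and $\bar X(\tau)$ equals its query point for $\tau\in[j-1,j+1]$.
- **(S2)** $\sum_jb_jp_j=u_{c,l}$.
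- **(S3)** $\sum_jp_j=0$.

To add a term $b_iu$ to $\bar X$, compute the negation of $b_i$ and then two consecutive copies of $b_i$, carrying $u$ and $-u$. Their contribution is $b_iu$ from the index of the second copy onward. Before each query, add all terms of its query point in this way. Then place the query between two gates without inputs, and subtract the terms again. This gives (S1).

Next, for each $l'$ and $i$, append NOR gates computing $\mathbf 1\{l=l'\}b_i$, and let the last of them carry $u_{c,l',i}$. This gives (S2). Finally, append a gate that is always zero and carries minus the sum of all previous vectors. This gives (S3). After padding, $n$ is a fixed constant times $s^2$.

#### B.1.3 Choice of rows

Let $A=\lceil\log_2\Lambda\rceil$ and $N=n+A$. Among the markers with label $c$, assign $n$ to the bits of schedule $c$ and call the other $A$ *anchors*. Let $\mu_c\in\mathbb R^r$ be the indicator vector of these anchors, and put $\mu=\mu_++\mu_-$. Let $\mathbf 1_c$ be the indicator vector of the gates of schedule $c$.

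We want schedule $c$ to produce the velocity $\Phi(b)\in\mathbb R^r$ whose first $k$ coordinates are $c\sum_jb_jp_j$, and whose coordinate at bit $j$ is

$$
\Phi_j(b)=\begin{cases}
-1,&j\text{ an address bit},\\
1/j-\sum_{i\in I_j}b_i,&j\text{ a NOR gate with inputs }I_j,\\
5s(1-b_{j-1})-(5sC_0+1)b_{j+1},&j\text{ a query}.
\end{cases}
$$

All its other coordinates are zero. As $\Phi$ is affine, we can write

$$
\Phi(b)=\omega_0+\sum_{i=1}^n(1-b_i)\omega_i,\qquad \|\omega_i\|=O(1).
$$

Only $\omega_0$ has nonzero address coordinates. The first $k$ coordinates vanish for $\omega_0$, by (S3), and for $\omega_i$ when $i$ is an address bit.

The list $\mathcal H$ consists of one *anchor row* $\Lambda^{10}\mu$ and the following rows for each schedule $c$.

| Name | Rows |
|---|---|
| Reset pair | $\Lambda^9\mu-\Lambda^4\mathbf 1_c$ and $\Lambda^9(\mu-5A\mu_{-c})+\Lambda^4\mathbf 1_c$ |
| Base row | $\Lambda\mu+\omega_0$ |
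| Switch pair of bit $i$ | $\Lambda\mu\pm\Lambda^2e_i+\omega_i/2$ |
| Row of query $j$ | $5s\,e_j+\Lambda^{-2}\big[(v,0)-\theta\mu/A-\Lambda(\mu/A-e_{j-1})\big]$ |

The first $k$ coordinates of every row are $O(1)$. Together with (5) and (6), this proves part 1 of Lemma 4.4.

#### B.1.4 Dynamics of one neuron

Let $\mathcal E$ be the event that at least one anchor of each label is on at time zero. Let $l$ be the index encoded at time zero by the address bits of schedule $a$. Since $\bar w_0\sim\mathcal N(0,\sigma^2I)$, the initial marker bits are independent and uniform. Thus $\mathbb P(\mathcal E)\ge1-2/\Lambda$, and $l$ is uniform given $a$. Assume $\mathcal E$ and $Y\le\Lambda$, so that $\|\pi_0\|=O(1/\Lambda)$.

Let $L$ be the least positive integer with $\beta_2^{L/2}\le\Lambda^{-30}$. Then $L=O(1)$. All signals are $O(\Lambda^{10})$. By Lemma A.1(3), replacing terms that are at least $L$ steps old by others of this size changes a signal by $O(\Lambda^{-20})$ in $\|\cdot\|_t$. We use this together with Lemma A.1(2) without further comment.

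**Step 1: the anchors.** As long as between $2$ and $2A$ anchors have been on at every time, the anchor row has ratio at least $1/A$. It then adds at least $\Lambda^{10}/A$ to each anchor coordinate, while all other rows contribute $O(\Lambda^9)$. By induction, every anchor coordinate of $\pi_t$ is positive for $t\ge1$. At these times, exactly the $A$ anchors with label $a$ are on.

Consequently, a base row always has ratio at least $1/(3A)$, and has ratio $1+O(1/\Lambda)$ for $t\ge L$.

**Step 2: the switch pairs.** The two signals of the pair for bit $i$ are $\psi_t\pm\Lambda^2b_{t,i}$. Their common part satisfies $\Lambda\le\psi_t\le3A\Lambda$ always, and $\psi_t=A\Lambda+O(1)$ for $t\ge1$. If the two ratios are $\alpha^\pm$, the contribution of the pair outside the anchor coordinates is

$$
\Lambda^2(\alpha^+-\alpha^-)e_i+\tfrac12(\alpha^++\alpha^-)\omega_i.
$$

We need three cases.

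- *Bit $i$ is on at time $t$.* Then $\|b_{\cdot,i}\|_t\ge\sqrt{1-\beta_2}$ and $\alpha_t(b_{\cdot,i})\ge1-\beta_1$, whatever the history. Hence $\alpha^\pm=\pm\alpha_t(b_{\cdot,i})+O(1/\Lambda)$. The pair adds at least $(1-\beta_1)\Lambda^2$ to coordinate $i$, and $O(1/\Lambda)$ to the other non-anchor coordinates.
- *Bit $i$ is off at times $1,\ldots,t$, and $t\ge L$.* Both ratios equal $\alpha_t(\psi)+O(\Lambda^{-20})$, and $\alpha_t(\psi)=1+O(1/\Lambda)$. The contribution is $\omega_i+O(1/\Lambda)$.
- *Bit $i$ is off at times $0,\ldots,t$.* The signals coincide, so $\alpha^+=\alpha^-$.

An address bit of schedule $a$ that starts on stays on, by the first case. One that starts off receives nothing from its own pair, and its coordinate changes by at most $-1/(3A)+O(1/\Lambda)<0$ per step. It therefore stays off. The address equals $l$ forever.

**Step 3: the reset pairs.** After division by $\Lambda^9$, the two signals of a reset pair at time zero are, up to $O(\Lambda^{-5})$, numbers $x\in[2,2A]$ and $x'\le-3A$.

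For schedule $-a$, the later values are $A$ and $A-5A^2$, up to the same error. The first signal is always positive and the second always negative. By Lemma A.1(4), the pair decreases every gate coordinate by at least $\Lambda^4/(3A)$ per step. The other rows contribute $O(\Lambda^2)$ there. These coordinates are therefore negative for $t\ge1$, which means that all gates of schedule $-a$ are on.

By Step 2 and the stated properties of the $\omega_i$, schedule $-a$ then contributes only $O(1/\Lambda)$ per step to $X_t$. Its rows have no coordinates on the bits of schedule $a$. We can ignore it from now on.

For schedule $a$, the signals are $(x,A,A,\ldots)$ and $(x',A,A,\ldots)$, up to $O(\Lambda^{-5})$. Put

$$
\rho_t=\alpha_t(x,A,A,\ldots)-\alpha_t(x',A,A,\ldots).
$$

The first ratio is positive. Since $x'\le-x$, the second has no larger numerator and no smaller denominator. Hence $0\le\rho_t\le2C_0$. Moreover, $\rho_0=2$ and $\rho_t=O(\Lambda^{-20})$ for $t\ge L$.

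The pair adds $-\Lambda^4\rho_t+O(1/\Lambda)$ to every gate coordinate. Define

$$
T=\Lambda^4\sum_{t<L}\rho_t,\qquad\text{so that}\quad 2\Lambda^4\le T=O(\Lambda^4).
$$

All gates of schedule $a$ are off at times $1,\ldots,L$, and

$$
\pi_{L,j}=-T+O(\Lambda^2)\ \text{ for every gate }j,\qquad X_L=O(1). \tag{7}
$$

After time $L$, a gate that turns on stays on. Indeed, its switch pair adds at least $(1-\beta_1)\Lambda^2$ to its coordinate, and all other rows contribute $O(1)$. Let $t_j\in(L,\infty]$ be its switching time.

Every bit of schedule $a$ now falls under one of the first two cases of Step 2. Thus, for $t\ge L$,

$$
X_{t+1}-X_t=\sum_jb_{t,j}p_j+O(1/\Lambda). \tag{8}
$$

For a gate $j$ and $L\le t<t_j$,

$$
\pi_{t+1,j}-\pi_{t,j}=\Phi_j(b_t)+5s\,\bar\alpha_{j,t}+O(1/\Lambda). \tag{9}
$$

Here $\bar\alpha_{j,t}$ is the ratio of the row of query $j$, and is zero for NOR gates.

**Step 4: timing and NOR gates.** Suppose no input of NOR gate $j$ is on at any time $t\ge L$. By (7) and (9), its coordinate starts at $-T+O(\Lambda^2)$ and has velocity $1/j+O(1/\Lambda)$. Hence

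$$
t_j=jT+O(\Lambda^3). \tag{10}
$$

This applies in particular to the two gates surrounding a query.

Now let $j$ be a query. For $1\le t<t_j$, its signal is

$$
\Lambda^{-2}\big[\langle v,\hat G_t\rangle-\theta-\Lambda(1-b_{t,j-1})\big]. \tag{11}
$$

For $L\le t<t_{j-1}$, this gives $\bar\alpha_{j,t}=-1+O(1/\Lambda)$, which cancels $\Phi_j=5s$ in (9). The query is therefore still off at time $t_{j-1}$, and

$$
\pi_{t_{j-1},j}=-T+O(\Lambda^3). \tag{12}
$$

From time $t_{j+1}$ onward, (9) is at most $-1+O(1/\Lambda)$. A query thus switches by time $t_{j+1}$ or never.

We claim by induction on $j$ that a NOR gate with an input that is eventually on never switches. That input is on by time $(j-1)T+O(\Lambda^3)$. This is immediate for an address bit and follows from the induction hypothesis and (10) for a NOR gate. For a query it holds because a query used by gate $j$ has index at most $j-2$.

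Until that time, gate $j$ has velocity at most $1/j+O(1/\Lambda)$, so its coordinate is at most $-T/j+O(\Lambda^3)<0$. Afterwards its velocity is at most $1/j-1+O(1/\Lambda)<0$. This proves the claim. The error in (10) does not depend on the switching times of other gates, so it does not accumulate in the induction.

The final values $b_j=\lim_tb_{t,j}$ therefore respect all NOR gates. Only NOR gates carry nonzero $p_j$, so (8) and (10) give

$$
X_t=T\,\bar X(t/T)+O(\Lambda^3+t/\Lambda)\qquad(t\ge L). \tag{13}
$$

**Step 5: the answers to queries.** Consider query $j$, with point $u$, during the window $t_{j-1}\le t<t_{j+1}$. The function $\bar X$ is $O(1)$-Lipschitz. By (S1), (10) and (13), we have $X_t/T=u+O(1/\Lambda)$ throughout the window. By (5), $\Xi_t/T$ has $L^2$ norm $O(1/\Lambda)$.

On the event $|\langle u,z\rangle|>1/s$, the activation can differ from $\mathbf 1\{\langle u,z\rangle\ge0\}$ only if $|\Xi_t|/T\ge1/(2s)$. Chebyshev's inequality gives

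$$
|\langle v,\hat G_t-G(u)\rangle|\le\mathbb E\big[|\langle v,z\rangle|\mathbf 1\{|\langle u,z\rangle|\le1/s\}\big]+O(1/\Lambda).
$$

Suppose (2) holds. Throughout the window, the bracket in (11) then has the sign of $\langle v,G(u)\rangle-\theta$ and magnitude in $[1/(2s),2]$. The first $L$ steps change coordinate $j$ by $O(1)$. After them, while the query remains off, Lemma A.1(2)–(4) shows that $\bar\alpha_{j,t}$ has this same sign and magnitude at least $1/(4s)-O(1/\Lambda)$.

In the window $\Phi_j=0$. The velocity (9) is therefore at least $1$ if the correct answer is one, and at most $-1$ if it is zero. The window has length $2T+O(\Lambda^3)$. By (12), the query switches in the first case and never switches in the second. The final bits thus form a valid run.

**Step 6: the output.** By (S2), $\bar X(\tau)=\tau u_{a,l}+O(1)$ for $\tau\ge n$. For $t\ge\Lambda^5$, (13) gives

$$
X_t/t=u_{a,l}+O(T/t+1/\Lambda)=u_{a,l}+O(1/\Lambda).
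$$

This proves part 2 of Lemma 4.4. ∎

### B.2 Proofs from Section 4.3

*Proof of Corollary 4.5.* The functions $[\langle v,z\rangle]_+$ with $\|v\|=1$ span a dense subspace of $C(\mathcal Z)$ [12]. For item 1, approximate $\varphi$ by such a network and rescale its weights to have norm at most one. A program with one constant gate computes it with $\Delta=0$. Take $s$ large.

For item 2 we use a local averaging rule, in the spirit of [20]. Write $\bar y(z)=\mathbb E[y\mid z]$, let $\varrho=\nu/(8M)$, and put

$$
H(z,z')=[1-\|z-z'\|/\varrho]_+,\qquad F(z)=\mathbb E_{(z',y')}[y'H(z,z')].
$$

Partition $\mathcal Z$ into $J$ cells of diameter at most $\varrho/2$. Cells of probability below $\nu/(4J)$ have total probability at most $\nu/4$. If $z$ lies in any other cell and $|\bar y(z)|>\nu/4$, the Lipschitz condition gives

$$
\operatorname{sign}(\bar y(z))F(z)\ge\frac\nu8\cdot\frac12\cdot\frac\nu{4J}=:\gamma.
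$$

Suppose a predictor $\tilde f$ satisfies $\mathbb E|\tilde f-F|\le\nu\gamma/4$. By conditional independence, its excess error is $\mathbb E[|\bar y|\mathbf 1\{\operatorname{sign}\tilde f\ne\operatorname{sign}\bar y\}]$. The three events $|\bar y|\le\nu/4$, $z$ in a low-probability cell, and $|\tilde f-F|\ge\gamma$ each contribute at most $\nu/4$. Outside them the signs agree. It suffices, then, to approximate $F$ uniformly over all distributions.

Sums of products of continuous functions are dense in $C(\mathcal Z\times\mathcal Z)$. Hence $H$ is uniformly within $\nu\gamma/8$ of a finite sum $\sum_{i,l\le K}c_{il}[\langle v_l,z\rangle]_+[\langle v_i,z'\rangle]_+$ with unit vectors $v_i$. For every distribution, $F$ is then within $\nu\gamma/8$ of

$$
g^*(z)=\sum_lA_l[\langle v_l,z\rangle]_+,\qquad A_l=\sum_ic_{il}\langle v_i,G(v_i)\rangle.
$$

Query $u=v=v_i$ at every threshold in a grid of mesh $1/n$ on $[-1,1]$. For these queries, the right side of (2) is at most $2/s$. If $s\ge n$, any valid answers determine $\langle v_i,G(v_i)\rangle$ to within a constant times $1/n$.

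A finite lookup table, built from NOR gates, converts the answers into estimates $\hat A_l$. It outputs $u_{\pm,l}=[\pm\hat A_l]_+v_l$, divided by the common factor $1+\sum_{i,l}|c_{il}|$. Neither this factor nor $K$ depends on $n$. Choose $n$ and then $s$ large, and apply Theorem 4.3.

Exchanging the positive and negative outputs proves item 3. ∎

*Proof of Proposition 4.6.* For item 1, the symmetry is preserved by rotation. It gives

$$
\mathbb E[yx\mathbf 1\{\langle w,x\rangle\ge0\}]=\tfrac12\mathbb E[yx]+\tfrac12\mathbb E[yx\mathbf 1\{\langle w,x\rangle=0\}].
$$

By Fubini's theorem, the last term vanishes for almost every $w$. Inductively, given $a_i$, each $w_{i,t}$ is almost surely a deterministic translate of $w_{i,0}$ and so avoids the exceptional null set. All vectors $a_iw_{i,t}$ therefore receive the same constant gradient and the same constant increment $v$.

For item 2, the negative gradient for $aw$, written in unrotated coordinates, has norm at most one and first coordinate at least $(1-q)/2\ge1/4$. Take $c=1/(40C_0)$. After rotation, its first coordinate lies in $[1/8,1]$, so Adam increases $a(w_t)_1$ by at least $\eta/20$ per step. Consequently,

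$$
a(U^\top w_t)_1\ge a(w_t)_1-\|U-I\|\,\|w_t\|\ge\frac{\eta t}{20}-cC_0\eta t-2\|w_0\|.
$$

This is eventually positive for every neuron, which implies $zf(W_t;U(z,0))\ge0$. ∎

### B.3 Proofs from Section 5

*Proof of Theorem 5.1.* Encode $x\in\{0,1\}^{k-1}$ as $z=(x,1)/k$, and take $\xi=0$. The bulk of a member of $\mathcal F_k$ consists of an arbitrary distribution of $x$, labeled by a parity or by an intersection of halfspaces from the class in [11].

An intersection of integer halfspaces $\langle v_i,x\rangle\ge\theta_i$ is the sign of

$$
\frac12-\sum_i[\theta_i-\langle v_i,x\rangle]_+,
$$

which has absolute value at least $1/2$ on the cube. A parity agrees on the cube with a piecewise linear function of a partial sum of the bits, with at most $k$ pieces. After rescaling, each target is therefore the sign of a network with polynomially many neurons, weights of norm at most one, and inverse-polynomial margin. A program without queries computes this network exactly.

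Choose one $s=\mathrm{poly}(k)$ that bounds $k$ and all these program sizes, with $1/s$ smaller than all the margins. Give each of the $2N$ markers probability $1/(2Nk)$, so that $q=1/k$. With $P$ from Theorem 4.3, let $d=\lceil P^6\rceil$, $\delta=d^{-1/3}$ and $\zeta=\delta/P$. Let $U_{\mathcal D}$ be the rotation for the target of $\mathcal D$.

*Item 1.* Take $\eta=\sigma=1$, $\epsilon=0$ and $m=t=\lceil5P\rceil$. By (3), Adam classifies every bulk point correctly with probability at least $1-e^{-5}$. Its error is then at most $q$. With fresh mini-batches of size $\lceil100mt/\zeta^2\rceil$, Chebyshev's inequality and a union bound show that all $mt$ gradient errors are at most $\zeta$ with probability at least $0.99$.

*Item 2.* The markers are the same for all members of $\mathcal F_k$. Samples from $\mathcal D$ can therefore be generated efficiently from labeled Boolean examples. A learner with the stated guarantee would have bulk error at most $0.49/(1-1/k)\le0.495$ for large $k$, for every input distribution and every target intersection. This is a distribution-free weak learner. Boosting [17] turns it into a polynomial-time PAC learner, contradicting the lattice assumption by [11]. An equivariant learner has the same error law on $\mathcal D'$ as on $\mathcal D$, which gives the second assertion.

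*Item 3.* We use the standard statistical query argument [6, 9]. Let $x$ be uniform, and let $\chi$ range over the $2^{k-1}$ parities. For every $w$, Parseval's identity gives

$$
\sum_\chi\big\|\mathbb E[\chi(x)\,z\,\mathbf 1\{\langle w,(z,0)\rangle\ge0\}]\big\|^2\le\mathbb E\|z\|^2\le1.
$$

Let $\mathcal O_0$ return only the markers' contribution to the gradient. At a given $w$, this answer is $\zeta$-accurate for all but $\zeta^{-2}$ parities. Let $\mathcal O_\chi$ agree with $\mathcal O_0$ when that answer is $\zeta$-accurate, and return the exact value otherwise.

Fix the method's randomness, and let $\varphi$ be its output under $\mathcal O_0$. It has the same output under $\mathcal O_\chi$ for all but $Q/\zeta^2$ parities. By Parseval again, the average of $|\mathbb E[\chi\varphi]|$ is at most $2^{-(k-1)/2}$. Its bulk error, averaged over $\chi$, is thus at least

$$
\frac12-2^{-k/2}-\frac{2^{1-k}Q}{\zeta^2}.
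$$

Averaging over the method's randomness gives one parity for which the expected bulk error satisfies this bound. Including the markers reduces the error by at most $1/k$. Finally, $w\mapsto U_{\mathcal D}\mathcal O_\chi(U_{\mathcal D}^\top w)$ is a $\zeta$-accurate oracle for $\mathcal D'$, and equivariance transfers the bound to it. ∎
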